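# The Price of Polytope Confidence Sets in Constrained Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe linear bandit algorithms are often made tractable by replacing the confidence ellipsoid of the reward with a polytope and solving one convex program per vertex. The known regret bounds then grow by a factor $\sqrt d$. This work shows that the loss is real and that no choice of shape or nondecreasing radius removes it. With $N$ vertices, horizon $T$ and safety threshold $\tau$, the best worst-case regret of such a method is
$$\Theta\left(\frac{d\sqrt T\log T}{\tau}\sqrt{\frac{d}{\log(N/d)}}\right).$$
In particular, the $\ell_1$ guarantee of Afsharrad, Moradipari and Lall is tight up to an absolute constant, and matching the ellipsoidal guarantee takes exponentially many vertices. The lower bound persists under their upper bound maximization test, which we show succeeds in only $O(d^2\log^2T/\tau^2)$ rounds. A similar lower bound holds for safe Thompson sampling.

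## I. Introduction

A learner that controls a safety-critical system must respect constraints that it does not yet know. In linear bandits, the standard approach is to be pessimistic about cost and optimistic about reward. The OPLB algorithm [2] does this with two confidence ellipsoids and has regret $O(d\sqrt T\log T/\tau)$, but it solves a nonconvex problem in every round. Afsharrad, Moradipari and Lall [1] replace the reward ellipsoid with an $\ell_1$ ball, a device introduced in [3] and used for safe bandits in [4]. They obtain regret $O(d^{3/2}\sqrt T\log T/\tau)$ from $2d$ convex programs per round. They also propose upper bound maximization (UBM), a convex program that sometimes solves the ellipsoidal step exactly, and suggest that it may bring the regret close to that of OPLB.

The dependence $d^{3/2}$ also appears in the upper bounds for safe Thompson sampling [5], [6]. To our knowledge, it has not been shown to be necessary for any of these safe algorithms. The general lower bound in [7] has order $\max\{d\sqrt T,\tau^{-2}\}$. Tuning could plausibly close the gap, since smaller confidence boxes suffice on the sphere [8] and uninflated sampling suffices on smooth, strongly convex sets [9]. The closest negative results concern unconstrained bandits. LinUCB with a sufficiently small radius fails on a planar polytope [10], and Thompson sampling needs an inflated variance [11].

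In this work, we determine the best regret over all polytope shapes and all nondecreasing radius schedules. A polytope with few vertices either has a wide projection on every half-dimensional subspace or a narrow projection on some plane. In the first case the algorithm explores too much. In the second case pessimism about cost outweighs the bonus, and the algorithm nearly stops exploring. Up to a factor $\sqrt{\log T}$, the resulting lower bound holds on a single fixed convex decision set.

Section II collects three lemmas, and Section III defines the problem and the family of algorithms. Sections IV-A and IV-B construct the two hard instances. Section IV-C combines them into the main theorem, and Section IV-D bounds how often UBM succeeds.

## II. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$. Matrix square roots are symmetric. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a finite set $P$ and a subspace $F$ with orthogonal projection $\Pi_F$, let
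$$\operatorname{rad}_F(P)=\max_{p\in P}\|\Pi_Fp\|.$$
Given vectors $x_1,x_2,\dots$ of norm at most one, let
$$\Sigma_t=I+\sum_{i<t}x_ix_i^\top,\qquad \|z\|_t=\|z\|_{\Sigma_t^{-1}}.$$

**Lemma 1** (Confidence ellipsoid [12, Theorem 2]). *Let $k\ge2$, and let $\theta$ and the predictable vectors $x_t$ lie in the unit ball of $\mathbb R^k$. Let $r_t$ equal $\theta^\top x_t$ plus conditionally 1-sub-Gaussian noise, and let $\hat\theta_t=\Sigma_t^{-1}\sum_{i<t}r_ix_i$. With probability at least $1-\delta$, for all $t$,*
$$\|\hat\theta_t-\theta\|_{\Sigma_t}\le1+\sqrt{k\log(t/\delta)}.$$

**Lemma 2** (Elliptical potential [12, Lemma 11]). *In $\mathbb R^d$, we have $\sum_{t\le T}\|x_t\|_t^2\le2d\log(1+T)$.*

The next lemma is a form of Gluskin's estimate for intersections of slabs [13]. We include the standard proof. For $N\ge2d$, put
$$\phi=\sqrt{d/\log(N/d)}.$$

**Lemma 3** (A narrow plane). *Let $d\ge6$, let $P\subset\mathbb R^d$ have at most $N$ points, and let $\dim F\ge(d-1)/2$. Some two-dimensional subspace $E\subseteq F$ satisfies $\operatorname{rad}_E(P)\le22\operatorname{rad}_F(P)/\phi$.*

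*Proof.* We may assume $\operatorname{rad}_F(P)=1$. Let $g$ be a standard Gaussian vector in a subspace $F'\subseteq F$ of dimension $k\ge d/4$, and let $a^2=2\log(16N/k)$. By Šidák's inequality [14], the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\mathbb P\Big(\max_{p\in P}|p^\top g|\le a\Big)\ge\Big(1-\frac{k}{8N}\Big)^N\ge e^{-k/4}.$$
The Chernoff bound gives $\mathbb P(\|g\|^2\le k/4)\le e^{-0.3k}$. Thus some unit vector $u\in F'$ has $\max_p|p^\top u|\le2a/\sqrt k\le15/\phi$, where we used $16N/k\le(N/d)^7$. Apply this first to $F$ and then to $F\cap u^\perp$, and let $E$ be the span of the two vectors. ∎

## III. Problem Formulation

**Initial setup.** We use the model of [1] with one constraint. In round $t$ the learner receives a compact convex set $\mathcal D_t\subset\mathbb R^d$ and plays $x_t\in\mathcal D_t$. It observes the reward $\theta_*^\top x_t$ and the cost $\mu_*^\top x_t$, each with conditionally 1-sub-Gaussian noise. The model in [1] also allows unions of convex sets. With a single convex piece, its algorithms play the solution of their program without randomizing.

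**Objective.** An action is safe if $\mu_*^\top x\le\tau$. If $x_t^*$ is a best safe action in $\mathcal D_t$, the regret is
$$\mathcal R_T=\sum_{t\le T}\theta_*^\top(x_t^*-x_t).$$

**Assumptions.** The first assumption normalizes those of [1], and the second fixes the parameter range.

*Assumption 1.* The parameters $\theta_*$ and $\mu_*\ne0$ and all actions have norm at most one. Mean rewards and costs lie in $[0,1]$. Every $\mathcal D_t$ contains the safe action $0$.

*Assumption 2.* We have $d\ge d_0$, $0<\tau\le1/4$, $T\ge(d/\tau)^7$ and $1/T\le\delta\le1/100$, where $d_0$ is a sufficiently large absolute constant.

In particular, $T$ exceeds any absolute constant that we need. We do not optimize constants. All our lower bounds use independent standard Gaussian noise and decision sets chosen before play begins.

**Algorithms.** Let $\hat\theta_t$ and $\hat\mu_t$ be the estimates of Lemma 1. As in [1], define
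$$\beta_t=1+\sqrt{d\log(t/\delta)},\qquad S_t=\{z\in\mathcal D_t:\hat\mu_t^\top z+\beta_t\|z\|_t\le\tau\}.\tag{1}$$
(The explicit programs in [1] display $\Sigma_t$ where the support function of their ellipsoid has $\Sigma_t^{-1}$. We use the latter.) Note that $\beta_T=\Theta(\sqrt{d\log T})$.

Let $\mathcal E$ be the event that both estimation errors have $\Sigma_t$-norm at most $\beta_t$ for all $t$. It has probability at least $1-2\delta$. On $\mathcal E$ every point of $S_t$ is safe, so playing such a point incurs nonnegative regret.

> **Algorithm 1: Polytope OPLB with optional UBM**
>
> **Input:** nonempty finite sets $P_1,\dots,P_T\subset\mathbb R^d$, and $\rho>0$ if UBM is used.
>
> In each round $t$:
> 1. *(Optional UBM step.)* Maximize $(\hat\theta_t-\rho\hat\mu_t)^\top z$ over $S_t$. If the inequality in (1) is tight at the solution, the test *succeeds*: play that solution and end the round.
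> 2. For each $p\in P_t$, maximize $(\hat\theta_t+\Sigma_t^{-1/2}p)^\top z$ over $S_t$. Play the solution with the largest value.

Ties may be broken by any rule based on the observed data. By [1, Theorem 4], when the test succeeds the action maximizes the ellipsoidal objective $\hat\theta_t^\top z+\rho\beta_t\|z\|_t$ over $S_t$.

**Summary.** An *$N$-vertex method* is Algorithm 1, with or without UBM, where
$$P_t=a_tP,\qquad |P|\le N,\qquad 0\le a_1\le\dots\le a_T.$$
The shape $P$, the radii $a_t$ and the parameter $\rho$ may depend on $d,T,\tau,\delta$. The polytope need not be symmetric or be a valid confidence set. Algorithms 2 and 3 of [1] take $P$ to be the $2d$ signed coordinate vectors, with $\rho=1+2/\tau$ and $a_t=\rho\sqrt d\,\beta_t$.

We keep the safe set (1) unchanged throughout, so the comparison with OPLB isolates the effect of the polytope. Propositions 1 and 2 also allow random sets $P_t$ drawn independently of the noise.

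## IV. Main Results

### A. Wide polytopes explore too much

Fix a unit vector $v$, and let $Y=v^\perp$ and $n=d-1$. Let $\Sigma_t^Y$ be the restriction of the quadratic form $\Sigma_t$ to $Y$. Let $F_t\subset Y$ be spanned by eigenvectors for its $\lceil n/2\rceil$ smallest eigenvalues. Call round $t$ *$B$-wide* if
$$\operatorname{rad}_{F_t}(P_t)\ge B\qquad\text{and}\qquad\operatorname{rad}_Y(P_t)\ge\tfrac12\max_{p\in P_t}\|p\|.$$

**Proposition 1.** *Let $2\beta_T\le B\le\sqrt d\,\beta_T/\tau$. Suppose that every round $t>T/2$ is $B$-wide with conditional probability at least $0.9$, whatever the past. Then:*

*(i) On some instance with a fixed decision set, $\mathcal R_T\ge cB\sqrt{dT}$ with probability at least $0.9$.*

*(ii) On some instance, $\mathcal R_T\ge cB\sqrt{dT\log T}$ with probability at least $0.9$.*

*Proof.* Take $J=1$ for (i) and $J=\lfloor(\log T)/100\rfloor$ for (ii). Set
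$$M=\lfloor T/(4J)\rfloor,\qquad\Delta=B\sqrt{n/M},\qquad\epsilon=10^{-6}.$$
Assumption 2 gives $\Delta\le1/2$. Let $\theta_*=v$ and $\mu_*=\tau v/2$. For $0<h\le\tau/(8\beta_T)$, define
$$\mathcal D(h)=\{sv+hy:\ s\ge0,\ y\in Y,\ \|y\|\le1,\ s+\Delta\|y\|\le1/2\}.$$
Assumption 1 holds, and every action has cost at most $\tau/4$. The action $sv+hy$ has regret $1/2-s\ge\Delta\|y\|$.

Divide the last $2MJ$ rounds into $J$ blocks of length $2M$. By the Azuma–Hoeffding inequality, with probability at least $1-2\delta-Je^{-0.32M}\ge0.9$, the event $\mathcal E$ holds and the second half of every block contains at least $M/2$ wide rounds. We work on this event.

*Claim. If a block offers $\mathcal D(h)$ and begins with $\operatorname{tr}\Sigma_t^Y\le2\epsilon Mh^2$, then its regret exceeds $\epsilon\Delta M$.*

Suppose not. The actions $s_tv+hy_t$ of the block then satisfy
$$\sum_t\|y_t\|\le\epsilon M,\tag{2}$$
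so $\operatorname{tr}\Sigma_t^Y\le3\epsilon Mh^2$ throughout the block. Let $\bar z=\bar sv+h\bar y$ be the average of its first $M$ actions. Then $\bar s\ge1/4$ and $\|\bar y\|\le\epsilon$. Fix a wide round $t$ in the second half. Since $\Sigma_t\succeq M\bar z\bar z^\top$,
$$\|\bar z\|_t\le M^{-1/2},\qquad v=(\bar z-h\bar y)/\bar s.\tag{3}$$

First we check that the constraint is slack. We have $1\le n\le2\epsilon Mh^2$ and $\Sigma_t\succeq I$. By (3), every $z\in\mathcal D(h)$ has
$$\|z\|_t\le2(M^{-1/2}+\epsilon h)+h\le2h.$$
Hence $\hat\mu_t^\top z+\beta_t\|z\|_t\le\tau/4+4\beta_Th<\tau$. The UBM test therefore fails, and step 2 optimizes over all of $\mathcal D(h)$.

Write the objective vectors of step 2 as $\theta_*+w_p$, where
$$w_p=\Sigma_t^{-1/2}(p+g),\qquad g=\Sigma_t^{1/2}(\hat\theta_t-\theta_*),\qquad\|g\|\le\beta_T\le B/2.$$
Let $A=\max_p\|p\|$ and $\Lambda=h\max_p\|w_p\|$. If the form $\Sigma_t$ is at most $\kappa$ on the unit sphere of a subspace $F$, Cauchy–Schwarz gives $\|\Sigma_t^{-1/2}x\|\ge\|\Pi_Fx\|/\sqrt\kappa$. Apply this to $Y$ with $\kappa=3\epsilon Mh^2$, and to $F_t$ with $\kappa=6\epsilon Mh^2/n$. Since the round is wide,
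$$\Lambda\ge\frac{A}{4\sqrt{3\epsilon M}},\qquad\Lambda\ge\frac{B\sqrt n}{2\sqrt{6\epsilon M}}.$$
Thus $A/\sqrt M\le0.007\Lambda$ and $\Delta\le0.005\Lambda$. By (3) and $\|p+g\|\le1.5A$, every $p$ satisfies
$$|w_p^\top v|\le4\big(1.5A/\sqrt M+\epsilon\Lambda\big)\le0.05\Lambda.$$

Choose $p$ attaining $\Lambda$, so that $h\|\Pi_Yw_p\|\ge0.95\Lambda$. Consider the action with $s=1/2-\Delta$ and $y=\Pi_Yw_p/\|\Pi_Yw_p\|$. Its objective value is at least
$$1/2-\Delta-0.025\Lambda+0.95\Lambda\ge1/2+0.9\Lambda.$$
On the other hand, any action $sv+hy$ has objective value at most $1/2+0.025\Lambda+\Lambda\|y\|$. Hence $\|y_t\|\ge1/2$. There are at least $M/2$ such rounds, which contradicts (2) and proves the claim.

For (i), offer $\mathcal D(h)$ with $h=\tau/(8\beta_T)$ in every round. Assumption 2 gives, for either value of $J$,
$$Mh^2/n\ge cT^{5/7}/\log^2T,\tag{4}$$
so $n\le\epsilon Mh^2$. If the regret before the block is at most $\epsilon\Delta M$, the block begins with $\operatorname{tr}\Sigma_t^Y\le n+\epsilon Mh^2$ and the claim applies. In either case $\mathcal R_T\ge\epsilon\Delta M=\epsilon B\sqrt{nM}$.

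For (ii) we use geometrically growing scales, as Li, Wang and Zhou [15] did to show that the elliptical potential lemma is tight. Offer $\{0\}$ before the first block and $\mathcal D(h_j)$ in block $j$, where $h_j=2000^{\,j-J}\tau/(8\beta_T)$. Since $h_1^2\ge T^{-1/6}h_J^2$, (4) gives $n\le\epsilon Mh_1^2$. Block $j$ therefore begins with
$$\operatorname{tr}\Sigma_t^Y\le n+2M\sum_{i<j}h_i^2\le2\epsilon Mh_j^2.$$
The claim applies to every block, and $\mathcal R_T\ge\epsilon JB\sqrt{nM}\ge cB\sqrt{dT\log T}$. ∎

### B. Narrow polytopes stop exploring

Proposition 1 suggests shrinking the polytope. However, pessimism penalizes uncertain actions, and the bonus has to offset that penalty. It is known that a reward radius of order $\beta_t/\tau$ is enough [2], [5]. We now show that a radius of this order is necessary on every plane. The failure resembles the incomplete learning found by Lai and Robbins [16] for greedy least squares, although here it is caused by the safety margin.

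**Proposition 2.** *Let $E$ be a fixed two-dimensional subspace. Suppose that, with probability at least $0.99$,*
$$\operatorname{rad}_E(P_t)\le10^{-8}\beta_T/\tau\quad\text{for all }t\le T/2.\tag{5}$$
*Then, on some instance whose decision set is a fixed triangle, $\mathcal R_T\ge cT^{3/4}$ with probability at least $0.4$.*

*Proof.* *Step 1: the instances.* Set $b=1/4$ if UBM is unused or $\rho\le1/(4000\tau)$, and set $b=1/8000$ otherwise. Let $\alpha=b/(1000\tau)$. If UBM is used, then either $\rho\le\alpha$ or $\rho\ge2b/\tau$.

Let $v_1,v_2$ be an orthonormal basis of $E$, and let $q(y)=(v_1+yv_2)/2$. For $\gamma=\pm T^{-1/4}$, take
$$\mathcal D=\{sq(y):0\le s\le1,\ |y|\le1\},\qquad\theta_*=2b(v_1+\gamma v_2),\qquad\mu_*=4\tau v_1.$$
The action $sq(y)$ has reward $bs(1+\gamma y)$ and cost $2\tau s$. Assumption 1 holds, safety means $s\le1/2$, and the best safe reward is $b(1+|\gamma|)/2$.

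Let $\eta=2/\sqrt d$. By the choice of $d_0$, we have $\eta\le b/1000$. All actions and both parameters lie in $E$. Lemma 1 with $k=2$ therefore shows that, with probability at least $0.98$, both estimation errors have $\Sigma_t$-norm at most $\eta\beta_t$ for all $t$. Let $\mathcal E'$ be the event that this bound and (5) both hold, so that $\mathbb P(\mathcal E')\ge0.97$.

Write $x_t=s_tq(y_t)$, with $y_t=0$ if $s_t=0$, and put $k_t=s_t^2/4$. Define $K_t,u_t,H_t$ by writing the restriction of $\Sigma_t$ to $E$ as
$$\begin{pmatrix}K_t&K_tu_t\\K_tu_t&K_tu_t^2+H_t\end{pmatrix}.$$
Here $u_t\in[-1,1]$ is a weighted mean of the past $y_i$, and $H_t$ measures their spread. We have $1\le H_t\le K_t\le t$ and $K_{t+1}=K_t+k_t$. Direct computation gives
$$\|q(y)\|_t^2=\frac14\Big(\frac1{K_t}+\frac{(y-u_t)^2}{H_t}\Big),\tag{6}$$
$$H_{t+1}=H_t+\frac{k_tK_t}{K_{t+1}}(y_t-u_t)^2,\qquad H_t\ge\sum_{i<t}k_i(y_i-u_t)^2.\tag{7}$$

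*Step 2: the spread grows slowly on $\mathcal E'$.* Consider a round $t\le T/2$ with $T^{1/3}\le H_t\le T^{1/2}$, and put $\omega(y)=\beta_t\|q(y)\|_t$. By (6) and Assumption 2, $\omega(y)\le\tau$ for all $|y|\le1$. Also $t\ge T^{1/3}$, so $\beta_t\ge\beta_T/2$.

If UBM is used with $\rho\ge2b/\tau$, then $\hat\theta_t^\top q(y)<2b\le\rho\,\hat\mu_t^\top q(y)$ for every $y$. Its solution is then $0$, and the test fails. So the algorithm maximizes either the polytope objective or the ellipsoidal objective with $\rho\le\alpha$. Both are positively homogeneous.

Let $U(y)$ be the value at $q(y)$ of the objective in use, and let $G(y)=\hat\mu_t^\top q(y)+\omega(y)$. Since $\Sigma_t^{-1/2}$ preserves $E$, (5) bounds the absolute value of the polytope bonus by $\alpha\omega(y)$. Thus, in both cases,
$$|U(y)-b(1+\gamma y)|\le(\eta+\alpha)\omega(y),\qquad|G(y)-2\tau-\omega(y)|\le\eta\omega(y).$$
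In particular, $U\ge b/2$ and $2\tau\le G\le4\tau$. The best feasible point on the ray through $q(y)$ has $s=\tau/G(y)$. Hence $y_t$ maximizes $U/G$.

Write $\omega=\omega(y_t)$ and $\omega_0=\omega(u_t)\le\omega$. By (6) and $\gamma^2H_t\le1$,
$$b|\gamma|\,|y_t-u_t|\le2b\,\omega/\beta_t\le\eta\omega.$$
It follows that $U(y_t)-U(u_t)\le(3\eta+2\alpha)\omega$. Comparing the ratios $U/G$ at $y_t$ and $u_t$ gives
$$\omega-\omega_0-2\eta\omega\le G(y_t)-G(u_t)\le\frac{G(u_t)}{U(u_t)}\big(U(y_t)-U(u_t)\big)\le\frac{8\tau}b(3\eta+2\alpha)\omega\le0.022\,\omega.$$
Therefore $\omega_0\ge0.97\omega$, and (6) yields $K_t(y_t-u_t)^2/H_t\le1/10$. By (7),
$$\frac{H_{t+1}}{H_t}\le1+\frac{k_t}{10K_{t+1}}\le\Big(\frac{K_{t+1}}{K_t}\Big)^{1/10}.$$
In a round with $H_t<T^{1/3}$, (7) gives $H_{t+1}\le H_t+1\le2T^{1/3}$. Let $t_*=\lfloor T/2\rfloor$. By induction, for all $t\le t_*+1$,
$$H_t\le2T^{1/3}K_t^{1/10}\le T^{0.44}.\tag{8}$$

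*Step 3: the algorithm settles before it can learn the sign of $\gamma$.* Let $\nu$ be the first $t\le t_*$ with $\sum_{i\le t}k_i\ge T^{0.47}$, or $t_*$ if there is none. Let $Z=\sum_{i\le\nu}k_iy_i$. By the chain rule, the Kullback–Leibler divergence between the two instances up to time $\nu$ is
$$\mathbb E\sum_{i\le\nu}\tfrac12(2b\gamma s_iy_i)^2\le8b^2\gamma^2(T^{0.47}+1)\le T^{-0.03}.$$
By Pinsker's inequality, one of the two instances has $\mathbb P(\gamma Z\le0)\ge0.45$. Choose that instance. With probability at least $0.4$, both $\gamma Z\le0$ and $\mathcal E'$ hold, and we work on this event.

Call a round $t\le t_*$ *cheap* if $s_t\ge1/4$ and $\gamma y_t>|\gamma|/2$. If the weights $k_i$ do not sum to $T^{0.47}$ by time $t_*$, at most $64T^{0.47}$ rounds are cheap. Otherwise, let $u=u_{t_*+1}$. Cauchy–Schwarz, (7) and (8) give
$$\Big|\frac{Z}{\sum_{i\le\nu}k_i}-u\Big|\le\sqrt{T^{0.44}/T^{0.47}}\le\frac14,$$
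so $\gamma u\le|\gamma|/4$. Each cheap round then has $k_t(y_t-u)^2\ge1/1024$, and at most $1024\,T^{0.44}$ rounds are cheap.

In either case, at least $0.4T$ of the first $t_*$ rounds are not cheap. All actions are safe, so each of these rounds has regret at least $b|\gamma|/4$, and no round has negative regret. Hence $\mathcal R_T\ge bT^{3/4}/10$. ∎

### C. The optimal regret with $N$ vertices

Lemma 3 shows that every $N$-vertex method falls under one of the two propositions.

**Theorem 1.** *Under Assumptions 1 and 2, let $2d\le N\le e^{cd}$ and $\phi=\sqrt{d/\log(N/d)}$.*

*(a) For every $N$-vertex method there is an instance on which, with probability at least $0.4$,*
$$\mathcal R_T\ge c\,\phi\,\frac{d\sqrt T\log T}{\tau}.$$

*(b) For every $N$-vertex method there is an instance with a fixed decision set on which $\mathcal R_T\ge c\,\phi\,d\sqrt{T\log T}/\tau$ with probability at least $0.4$.*

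*(c) Some $N$-vertex method, on every instance, is safe in all rounds and has $\mathcal R_T\le C\phi\,d\sqrt T\log T/\tau$ with probability at least $1-2\delta$.*

*Proof.* Let $B=10^{-10}\phi\beta_T/\tau$ and $t_*=\lfloor T/2\rfloor$. If the constant in $N\le e^{cd}$ is small enough, then $2\beta_T\le B\le\sqrt d\,\beta_T/\tau$.

Suppose first that $\operatorname{rad}_F(P_{t_*})\ge B$ for every subspace $F$ of dimension at least $(d-1)/2$. Choose $v$ orthogonal to a longest vector of $P$. The radii are nondecreasing, so every round $t>T/2$ is $B$-wide. Proposition 1 gives (a) and (b).

Otherwise, Lemma 3 gives a plane $E$ with $\operatorname{rad}_E(P_{t_*})\le22B/\phi\le10^{-8}\beta_T/\tau$. The same bound holds in all earlier rounds. Proposition 2 then gives regret $cT^{3/4}$ on a fixed triangle. This implies (a) and (b), because $\phi\le2\sqrt d$ and $T^{1/4}\ge(d/\tau)^{3/2}T^{1/28}$.

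For (c), we first construct $P$ such that
$$\max_{p\in P}p^\top w\ge\|w\|\ \text{ for all }w,\qquad\max_{p\in P}\|p\|\le C\phi.\tag{9}$$
If $N<5d$, take the signed coordinate vectors multiplied by $\sqrt d$. Otherwise let $k=\lfloor\log_5(N/d)\rfloor$, and split the coordinates into $\ell=\lceil d/k\rceil$ groups of size at most $k$. The unit sphere of each group has a $1/2$-net with at most $5^k$ points. Let $P$ be the union of these nets, multiplied by $2\sqrt\ell$. It has at most $d\,5^k\le N$ points. Every $w$ has norm at least $\|w\|/\sqrt\ell$ on some group, which gives (9).

Take $a_t=(1+2/\tau)\beta_t$ and omit UBM. The rest is the optimism argument of [2]. On $\mathcal E$, let $\omega=\beta_t\|x_t^*\|_t$ and $\kappa=\tau/(\tau+2\omega)$. Then $\kappa x_t^*\in S_t$, and by (9) its objective value is at least
$$\kappa(\theta_*^\top x_t^*+2\omega/\tau)\ge\theta_*^\top x_t^*.$$
The objective value of $x_t$ is at most $\theta_*^\top x_t+(\beta_t+C\phi a_t)\|x_t\|_t$. Hence $\mathcal R_T\le C\phi\beta_T\tau^{-1}\sum_t\|x_t\|_t$. Cauchy–Schwarz and Lemma 2 complete the proof. ∎

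For $N=2d$, part (a) matches Theorem 3 of [1] up to an absolute constant. Thus the $\ell_1$ ball and the radius chosen there are optimal up to constants for that number of vertices. Polynomially many vertices gain only a factor of order $\sqrt{\log d}$, and coming within a constant of the OPLB bound requires $N=e^{\Omega(d)}$.

The theorem is a lower bound for this family of algorithms. It does not cover other efficient methods, such as those that eliminate actions or adapt the shape to the data. The two propositions do apply to the Gaussian version of safe Thompson sampling [5], which uses one random vertex per round.

**Corollary 1.** *Let $P_t=\{a_tg_t\}$, where the $g_t$ are independent standard Gaussian vectors and $a_t\ge0$ is any nondecreasing sequence. If Assumption 2 holds and $T\le e^{cd}$, there is an instance with a fixed decision set on which $\mathcal R_T\ge c\,d^{3/2}\sqrt T/\tau$ with probability at least $0.4$.*

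*Proof.* Let $a=10^{-8}\beta_T/(\tau\sqrt{2\log(100T)})$, so that $a\ge c\sqrt d/\tau$. Suppose that $a_{t_*}\le a$. For any fixed plane $E$ we have $\mathbb P(\|\Pi_Eg_t\|>x)=e^{-x^2/2}$. A union bound gives (5) with probability at least $0.99$, and Proposition 2 applies.

If $a_{t_*}>a$, take any unit vector $v$ and let $B=a\sqrt d/2$. Since $T\le e^{cd}$, this $B$ lies in the range of Proposition 1. The vector $g_t$ is independent of $F_t$, and $\dim F_t\ge(d-1)/2$. For large $d$, with conditional probability at least $0.9$, both $\|\Pi_{F_t}g_t\|\ge\sqrt d/2$ and $\|\Pi_Yg_t\|\ge\|g_t\|/2$. Proposition 1(i) gives the result. ∎

### D. How often upper bound maximization succeeds

Theorem 1 shows that UBM cannot improve the worst case, whatever the value of $\rho$. With the value used in [1], the test is rarely successful on any instance.

**Theorem 2.** *Let $\rho=1+2/\tau$, and let the instance satisfy Assumption 1. On $\mathcal E$, the UBM test succeeds in at most*
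$$\frac{8d\,\beta_T^2\log(1+T)}{\tau^2}$$
*rounds. Under Assumption 2, this is $O(d^2\log^2T/\tau^2)$.*

*Proof.* Suppose that the test succeeds in round $t$, and let $\omega=\beta_t\|x_t\|_t$. Then $\hat\mu_t^\top x_t=\tau-\omega$. Since $0\in S_t$, the optimal value of the UBM program is nonnegative, so
$$\rho(\tau-\omega)\le\hat\theta_t^\top x_t\le1+\omega.$$
Thus $\omega\ge(\rho\tau-1)/(\rho+1)=\tau/2$. Each success contributes at least $\tau^2/(4\beta_T^2)$ to the sum in Lemma 2. ∎

For unions of convex sets, the same argument applies to the mean of the randomized policy. Jensen's inequality then gives the same bound for the expected number of successes on $\mathcal E$.

**Example.** The second experiment in [1] reports a benefit from UBM on the unit disk, with $\theta_*=(3,2.5)$, $\mu_*=(0.5,0.5)$ and $\tau=0.5$. Its rewards do not lie in $[0,1]$, so Theorem 2 does not apply. The prescribed parameter is $\rho=5$, which gives $\theta_*-\rho\mu_*=(0.5,0)$. This objective is maximized over the disk at $(1,0)$, whose cost is exactly $\tau$. With exact parameters, that experiment lies precisely on the boundary between success and failure of the test. Under Assumption 1 this cannot happen, because every action of cost $\tau$ has $(\theta_*-\rho\mu_*)^\top z\le1-\rho\tau<0$.
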